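# The Bit Complexity of Distributed Functional Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for distributed functional optimization (DFO) exchange functions or measures, but a link carries only finitely many bits. We determine, up to logarithmic factors, how many bits are needed to minimize a sum of smooth or Lipschitz convex functionals over an arbitrary compact convex subset of a Hilbert space. If $H(r)$ is the metric entropy of the set and $\lambda$ is the length scale of the target accuracy, the worst-case cost per agent is
$$\Gamma(\lambda)=\sup_{r\ge\lambda}H(r)\min\{H(r),r/\lambda\}.$$
The upper bound holds on every uniformly connected time-varying network. The lower bound allows randomization and unlimited interaction. For Sobolev and Besov balls of smoothness $s$ in $d$ variables, the cost is $\lambda^{-d/s}$ when $s\le d$ and $\lambda^{-2d/(s+d)}$ when $s>d$. Above $s=d$, finding a solution is therefore polynomially more expensive than transmitting it. The same law governs kernel balls and sets of probability measures.

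## I. Introduction

Multi-agent optimization over time-varying networks was developed for finite-dimensional decision variables [1]. Yu, Shi, Yuan and Ho [2] extended it to functions and measures, motivated by learning over reproducing kernel Hilbert space (RKHS) balls, Sobolev balls and Besov balls. They obtain $O(1/\sqrt T)$ rates for functional mirror descent and gradient descent.

Each iteration of these methods sends an element of an infinite-dimensional space along every active link. An iteration count therefore does not tell us what the problem costs. The answer must at least be described, which takes about as many bits as the metric entropy of the decision set. We ask how much more is needed to find it.

Optimal numbers of rounds with unrestricted vector messages are known in Euclidean spaces [3], [4]. Tsitsiklis and Luo [5] began the study of bits, with a lower bound linear in the dimension and a nearly quadratic upper bound; see also [6]. Quadratic lower bounds have been obtained for exact linear systems and regression with multiplicative error [7], [8], for one-way protocols [9], and for binary first-order oracles [10]. For function classes, [11] treats statistical estimation from identically distributed samples, and [12] treats the number of oracle calls. These results do not determine the bit cost of optimization over a given function class.

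Our contributions are as follows.

- For every compact convex decision set, we give a protocol that uses about $\Gamma(\lambda)$ bits per agent (Theorem 1). Its main component is a cutting-plane method that never learns its cuts in full. It controls their Lagrange multipliers, so that random measurements suffice to follow the resulting certificate.
- We prove a matching lower bound for every such set (Theorem 2).
- If $H(r)\asymp r^{-1/\alpha}$, the optimal exponent of $1/\lambda$ is $\max\{1/\alpha,\,2/(1+\alpha)\}$ (Corollary 1). This covers sparse Besov balls and sets of measures, where linear truncation is inefficient.

Several ingredients are borrowed. Shared Gaussian measurements of gradients appear in [13]. Coupling localization to descent by a line search goes back to Nemirovski; see [14]. Blocking directions to control a potential is a method of discrepancy theory [15], and our potential uses Gaussian smoothing as in [16]. One estimate adapts the cup game of [17]. Lemma 1 is a variant of the Milman–Pisier estimate [18].

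**Notation:** The Hilbert norm is $|\cdot|$, and $\Pi_X$ is the projection onto $X$. The letter $\gamma$ denotes a standard Gaussian vector, and $w(K)=\mathbb E\sup_{x\in K}\langle\gamma,x\rangle$. We write $H_K(r)$ for the natural logarithm of the least number of balls of radius $r$ covering $K$. The radius of a ball with the volume of $K$ is $\operatorname{vrad}(K)$. We let $v_i(K)$ be the largest volume radius of an $i$-dimensional orthogonal projection of $K$. The letter $C$ denotes absolute constants that may change between occurrences.

## II. Problem setting

Let $\mathcal W$ be a compact convex subset of a real Hilbert space $\mathcal H$, with $0\in\mathcal W$ and diameter $R$. It may be a ball of any Banach space compactly embedded in $\mathcal H$, after taking its closure. We consider
$$\min_{f\in\mathcal W}\mathbf J(f)=\frac1m\sum_{i=1}^m\mathbf J_i(f),\qquad m\ge2, \tag{1}$$
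where $\mathcal W$ is public and only agent $i$ knows $\mathbf J_i$. Let $f^*$ be a solution. We keep the connectivity condition of [2].

**Assumption 1.** The directed edge sets $\mathcal E_t$ are such that, for some $B$, every union $\mathcal E_{jB+1}\cup\dots\cup\mathcal E_{(j+1)B}$ is strongly connected.

**Assumption 2.** The functionals $\mathbf J_i:\mathcal H\to\mathbb R$ are convex and belong to one of two classes.

- *Lipschitz:* each $\mathbf J_i$ is $G$-Lipschitz. For accuracy $\varepsilon$, put $\lambda=\varepsilon/G$.
- *Smooth:* each $\mathbf J_i$ has an $L$-Lipschitz gradient, $|\nabla\mathbf J_i(0)|\le LR$, and $f^*$ minimizes $\mathbf J$ over $\mathcal H$. Put $\lambda=\sqrt{\varepsilon/L}$.

All results hold for each class separately. We assume $\lambda\le R$, since otherwise $0$ is accurate enough.

**Definition 1.** In a *protocol*, agents send binary messages over active links. They know the link schedule, share randomness, and have unlimited local computation. Message lengths are fixed in advance, so silence carries no information. The protocol has *accuracy* $\varepsilon$ if, on every admissible input, with probability at least $2/3$ every agent outputs some $f\in\mathcal W$ with $\mathbf J(f)\le\mathbf J(f^*)+\varepsilon$.

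**Definition 2.** Let $N\ge1$ be the least dimension of a nonzero subspace $E$ within distance $\lambda$ of every point of $\mathcal W$. Put
$$\Gamma(\lambda)=\sup_{r\ge\lambda}H_{\mathcal W}(r)\min\{H_{\mathcal W}(r),r/\lambda\},\qquad \Lambda=\log(3mNR/\lambda).$$

Our bounds match up to powers of $\Lambda$ and constant factors in the accuracy. In all the examples of Section VI, $N$ is polynomial in $1/\lambda$.

We use three groups of standard facts.

**Fact 1** ([19], [20]).

(a) A set of at most $e^n$ vectors of norm at most $r$ has width at most $r\sqrt{2n}$. Also $w(SK)\le\|S\|w(K)$ for linear $S$, and $H_K(r)\le Cw(K)^2/r^2$ (Sudakov).

(b) For compact convex $K\subset\mathbb R^i$, we have $\operatorname{vrad}(K)\le Cw(K)/\sqrt i$ (Urysohn) and $\operatorname{vrad}(K-K)\le4\operatorname{vrad}(K)$ (Rogers–Shephard).

(c) For a symmetric convex body $K\subset\mathbb R^i$, with norm $\|\cdot\|_K$, the $MM^*$ estimate gives a positive definite $S$ with determinant $1$ such that
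$$w(SK)\le C\sqrt i\log(2i)\operatorname{vrad}(K),\qquad \mathbb E\|S^{-1}\gamma\|_K\le \frac{C\sqrt i\log(2i)}{\operatorname{vrad}(K)}.$$

**Fact 2** ([21], [22]). A halfspace whose boundary contains the mean of a log-concave density has probability between $1/e$ and $1-1/e$. A Gaussian with identity covariance, conditioned on a convex set, has covariance at most $I$.

**Fact 3** ([20], [23]). If $\Xi$ is an $N\times q$ standard Gaussian matrix and $0\preceq D\preceq I$, then $\|D^{1/2}\Xi\|\le\sqrt{\operatorname{tr}D}+\sqrt q+t$ except with probability $e^{-t^2/2}$. For $T\le q$, the singular values of a $q\times T$ standard Gaussian matrix lie within $\sqrt T+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$.

## III. Geometry of the decision set

In this section we scale lengths so that $\lambda=1$, identify $E$ with $\mathbb R^N$, and put $K=\Pi_E\mathcal W$. We seek coordinates in which a net of $K$ has small width outside a small subspace.

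**Lemma 1.** For every compact convex $K'\subset\mathbb R^N$ and integer $n\ge0$, there is a subspace $X$ of dimension at most $2n$ with
$$w(\Pi_{X^\perp}K')\le C\Lambda\sum_{n<i\le N}\frac{v_i(K')}{\sqrt i}.$$

*Proof.* Let $S$ range over matrices with $0\preceq S\preceq I$ and $\operatorname{tr}(I-S)\le n$. Let $Y$ range over the convex set of matrices $\mathbb E[x(\gamma)\gamma^\top]$, where $x(\cdot)$ takes values in $K'$. By the minimax theorem,
$$\min_Sw(SK')=\sup_Y\min_S\operatorname{tr}(SY)\le\sup_Y\sum_{i>n}s_i(Y).$$
Here $s_i$ are the singular values, and the inequality follows by projecting away the first $n$ left singular vectors.

Let $P,P':\mathbb R^N\to\mathbb R^i$ give coordinates along the first $i$ left and right singular vectors of $Y$. For positive definite $A$ with determinant $1$,
$$w(APK')\ge\mathbb E\langle P'\gamma,APx(\gamma)\rangle=\operatorname{tr}\big(A\operatorname{diag}(s_1,\dots,s_i)\big)\ge is_i.$$
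Apply Fact 1(b,c) to $P(K'-K')$, adding a vanishing ball if it is degenerate. This gives $s_i\le C\Lambda v_i(K')/\sqrt i$.

Let $X$ be spanned by the eigenvectors of the optimal $S$ with eigenvalue below $1/2$. Then $\dim X\le2n$ and $w(\Pi_{X^\perp}K')\le2w(SK')$. ∎

**Lemma 2.** Let $V\subset K$ be an $r$-net with $\log|V|\le n$, where $r,n\ge1$. Then
$$v_i(\operatorname{conv}V)\le C\Lambda r\sqrt{n/i}\qquad(i\ge n).$$

*Proof.* Write each midpoint of two points of $V$ as a point of $V$ plus a remainder of norm at most $r$. The convex hull $Y$ of these remainders has width at most $2r\sqrt n$. By induction, every average of $2^j$ points of $V$ belongs to $V+jY$.

Random sampling shows that each point of $\operatorname{conv}V$ is within $R2^{-j/2}$ of such an average. Take $j=O(\Lambda)$ with $R2^{-j/2}\sqrt N\le1$. Then $\operatorname{conv}V$ is covered by $e^n$ translates of a convex set of width at most $C\Lambda r\sqrt n$. Project, compare volumes, and apply Urysohn's inequality. ∎

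**Proposition 1.** There are an integer $k\le\Lambda^C\sqrt{1+\Gamma(\lambda)}$ with $\log k=O(\Lambda)$, a finite $2$-net $V\ni0$ of $K$, a subspace $X_0$, and a matrix $0\preceq D\preceq I$ such that, with $Q=I+kD$,
$$\dim X_0\le k,\qquad\operatorname{tr}D\le k,\qquad 40\,w(\Pi_{X_0^\perp}Q^{-1/2}V)\le k.$$

*Proof.* Let $k_0=2^J\ge2$ be the least power of two with
$$k_0^2>\sup_{r\ge1}H_K(r)\min\{H_K(r),r\}.$$
Then $k_0^2\le4(1+\Gamma(\lambda))$. Also $\log k_0=O(\Lambda)$, because $H_K(1)\le N\log(3R)$.

For $0\le j\le J$, put $r_j=k_02^{-j}$. The choice of $k_0$ gives $H_K(r_j)\le k_02^j$. Hence there are $2r_j$-nets $V_j\subset K$, containing $0$, with $\log|V_j|\le k_02^{j+1}$. Set $V=V_J$.

Lemmas 1 and 2 give subspaces $E_j$ with
$$\dim E_j\le Ck_02^j,\qquad w(\Pi_{E_j^\perp}V_j)\le C\Lambda^3k_0^{3/2}2^{-j/2}.$$
Taking successive sums, we may assume that they are nested.

The differences between points of $V_{i+1}$ and their nearest points in $V_i$ form a set of width at most $Ck_0^{3/2}2^{-i/2}$. Summing over $i\ge j$ shows that the last display also holds with $V$ in place of $V_j$.

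Put $X_0=E_0$, $E_{-1}=\{0\}$ and
$$Q=I+\sum_{j=0}^Jk_02^{-j}(\Pi_{E_j}-\Pi_{E_{j-1}}).$$
Then $\|Q-I\|\le k_0$ and $\operatorname{tr}(Q-I)\le C\Lambda k_0^2$. Moreover,
$$w(\Pi_{X_0^\perp}Q^{-1/2}V)\le\sum_{j=1}^{J+1}(2^j/k_0)^{1/2}w(\Pi_{E_{j-1}^\perp}V)\le C\Lambda^4k_0.$$
Take $k=\lceil C\Lambda^4k_0\rceil$ and $D=(Q-I)/k$. ∎

## IV. Distributed functional convex optimization with finitely many bits

A network can cheaply compute one linear functional of an average gradient. We therefore first design a centralized method that uses few such numbers. A *measurement* of a number $a$ returns $\tau\lfloor a/\tau+\upsilon\rfloor$, where $\upsilon$ is a fresh uniform variable on $[0,1]$. Its error is at most $\tau$.

The core of the method is the following game. We know $k,\rho\ge1$, a finite set $U\subset\mathbb R^N$ and a subspace $X_0$ with
$$0\in U,\qquad\max_{u\in U}|u|\le\rho,\qquad\dim X_0\le k,\qquad w(\Pi_{X_0^\perp}U)\le k. \tag{2}$$
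A point $u\in U$ is fixed and unknown. In round $t$ we announce $x_t$. An oracle then chooses a hidden vector $h_t$, using the announced points and its own randomness. We may measure $\langle\sum_sy_sh_s,e\rangle$ for any coefficients $y$ and vector $e$. Call round $t$ *deep* if
$$|h_t|\le1,\qquad\langle h_t,x_t-u\rangle\ge4.$$
Our goal is to force a round that is not deep, using about $k^2$ measurements.

The localization state is a triple $(A,b,\beta)$. Define
$$Z(b)=\mathbb E\big[e^{\langle\beta,\gamma\rangle}\mathbf 1\{A\gamma\le b\}\big],\qquad\psi=-\log Z,\qquad y=-\nabla\psi(b).$$
Let $\bar\omega$ be the mean of the corresponding normalized measure. Every row of $A$ will have its own *slack column*, a coordinate vector whose entry in $\beta$ is zero. Thus $Z$ is positive and smooth, and $\psi$ is convex by Prékopa's theorem. We call $y$ the vector of *multipliers*.

There are two operations on the state.

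- A **cut** with a row vector $a$ introduces a new slack variable $\omega'$ and the constraint $\langle a,\omega\rangle+\omega'\le\langle a,\bar\omega\rangle$.
- A **freeze** appends a matrix $A'$ of at most three columns to $A$, and appends $A'^\top y$ to $\beta$.

Vectors of different lengths are compared by padding with zeros. The next lemma shows that, once a large column is appended, the multipliers hardly move along it.

**Lemma 3.** A cut increases $\psi(b)$ by at least $0.45$, and a freeze does not decrease it. In both cases,
$$A_{\rm new}^\top(y_{\rm new}-y)=\bar\omega-\bar\omega_{\rm new}.$$
This vector has norm at most $2$ for a cut and at most $3$ for a freeze.

*Proof.* A translation of the Gaussian variable and Jensen's inequality give
$$\psi(b+Av)\le\psi(b)-\langle\beta-\bar\omega,v\rangle+|v|^2/2. \tag{3}$$
Equality holds at $v=0$, so $A^\top y=\beta-\bar\omega$. Applying this before and after either operation proves the identity.

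A cut passes through the mean of the old measure times a standard Gaussian. By Fact 2, it retains a fraction between $1/e$ and $1-1/e$ of the mass. The covariance bound and Cauchy–Schwarz show that the mean moves by at most $\sqrt e<2$.

For a freeze, put
$$\delta(b')=\psi(b')-\psi(b)+\langle y,b'-b\rangle\ge0.$$
Apply (3) at $b'$, use $\delta(b'+Av)\ge0$, and minimize over $v$. With $y(b')=-\nabla\psi(b')$, this gives
$$|A^\top(y(b')-y)|^2\le2\delta(b').$$

Let $s$ denote the new variables, and put $\tilde\delta(s)=\delta(b-A's)$. Then $Z_{\rm new}=Z\,\mathbb Ee^{-\tilde\delta(\gamma)}\le Z$. The new marginal $\nu$ of $s$ has density proportional to $e^{-\tilde\delta(s)-|s|^2/2}$, and $y_{\rm new}=\mathbb E_\nu y(b-A's)$. Convexity and integration by parts give
$$\mathbb E_\nu(\tilde\delta+|s|^2)\le\mathbb E_\nu\langle s,\nabla\tilde\delta+s\rangle\le3.$$
Since $A'^\top(y_{\rm new}-y)=-\mathbb E_\nu s$, the required squared norm is at most $2\mathbb E_\nu\tilde\delta+\mathbb E_\nu|s|^2\le6$. ∎

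Fix an integer $\ell\ge C\log(2k\rho)$, with $C$ sufficiently large, and set
$$n=k\ell^3,\quad T=n\ell,\quad q=16T,\quad\Theta=\rho T,\quad\tau=(\rho TN)^{-10}.$$
Let $M$ be the hidden matrix with rows $h_s$. Draw one $N\times q$ standard Gaussian matrix $S$. As rows arrive, measure the entries of $MS/\sqrt q$, and call the result $\widehat M$.

Besides slack columns, $A$ has two kinds of columns.

- A *direction column* belongs to a unit vector $e\in\mathbb R^N$. Its entries, in present and future rows, are $\Theta$ times the measurements of $\langle h_s,e\rangle$. These vectors $e$ are orthonormal.
- An *auxiliary column* is $\Theta$ times a unit vector indexed by the present rows. It is zero in future rows. Let $\Pi$ project onto the orthogonal complement of the auxiliary columns.

The choice of directions is guided by the potential
$$\Psi_i(\theta,X)=\mathbb E\,\Phi(\theta+\sigma_i\Pi_{X^\perp}\gamma),\qquad\Phi(\theta)=\max_{u'\in U}\langle-\theta,u'\rangle,$$
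where $\sigma_i^2=(32\ell^3)^2+256\ell^4(n-i)/q$. The function $\Phi$ is nonnegative, convex and $\rho$-Lipschitz.

**Distributed functional cutting planes (DFCP).** Start with no rows, direction columns for an orthonormal basis of $X_0$, $\beta=0$, and $\theta_0=0$. Epoch $i=0,\dots,n-1$ has five steps.

1. Let $X_i^+$ be the span of $X_i$ and $\mathbb E[\Phi(\theta_i+\sigma_i\gamma')\gamma']$, where $\gamma'=\Pi_{X_i^\perp}\gamma$.
2. In one freeze, add at most two direction columns so that the directions span $X_i^+$. In the same freeze, add an auxiliary column for a top left singular vector of $\Pi\widehat M$, unless this matrix is zero.
3. Play $\ell$ rounds. In each, announce $x=\Theta\sum_e\bar\omega_ee$, summed over the directions, and cut with the new row.
4. Let $\Delta y$ be the change of the multipliers during the epoch, and put $\Delta_i=\Pi_{(X_i^+)^\perp}M^\top\Delta y$. Draw standard Gaussians $\xi_1,\dots,\xi_q$ in $(X_i^+)^\perp$. With $a_j$ the measurement of $\langle\Delta_i,\xi_j\rangle$, set $\theta_{i+1}=\theta_i+q^{-1}\sum_ja_j\xi_j$.
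5. Choose $X_{i+1}\supset X_i^+$, with at most one extra dimension, to minimize $\Psi_{i+1}(\theta_{i+1},X_{i+1})$.

The vector $\theta_i$ estimates $M^\top y$. Deep rounds force $M^\top y$ to correlate with $-u$. The freezes prevent a large correlation with any point of $-U$.

**Proposition 2.** DFCP uses $O(T^2)$ measurements. The probability that all $T$ rounds are deep is at most $C/\ell$.

*Proof.* There are $p\le k+3n\le4n$ non-slack columns, which gives the measurement count. Lemma 3 implies $|\bar\omega|\le3T$ throughout. At the end of each epoch it also gives
$$|A^\top\Delta y|\le3\ell,\qquad\text{and hence}\qquad|\Delta y|\le3\ell. \tag{4}$$

*Step 1: deep rounds produce a certificate.* Suppose all rounds are deep. By the choice of $\tau$, we have $|b_s-\langle h_s,x_s\rangle|\le1$. Every entry of $b-Mu$ is therefore at least $3$.

The entries of the non-slack columns are at most $2\Theta$ in absolute value. Restrict their variables to $[-1/(2p\Theta),1/(2p\Theta)]$ and the slack variables to $(-\infty,2]$. On this set $A\omega\le b-Mu$. By symmetry, the exponential weight can only increase its mass. Thus
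$$\psi(b-Mu)\le0.03T+p\log(3p\Theta)\le0.13T.$$
On the other hand, $\psi(b)\ge0.45T$, and convexity gives $\psi(b-Mu)\ge\psi(b)+\langle y,Mu\rangle$. Therefore $\langle-M^\top y,u\rangle\ge T/4$.

The direction columns in (4) give
$$|\Pi_{X_i^+}M^\top\Delta y|\le3\ell/\Theta+3\ell\tau\sqrt{Tp}\le1/\rho.$$
Summing over the epochs, we obtain
$$\Big\langle-\sum_i\Delta_i,u\Big\rangle\ge T/4-n. \tag{5}$$

*Step 2: the increments are small.* The game depends on $S$ only through the vectors $S^\top h_s$. Orthonormalize the $h_s$ in order. Each new unit vector is determined by the earlier images under $S^\top$ and by independent randomness. Its own image is therefore a fresh standard Gaussian. By Fact 3, except with probability $2e^{-T/2}$,
$$|v|/2\le|S^\top v|/\sqrt q\le3|v|/2\qquad\text{for all }v\in\operatorname{span}\{h_s\}.$$

Assume this event and that all rounds are deep. The rows of $\widehat M$ then have norm at most $2$. Each epoch removes the largest eigenvalue of $\widehat M^\top\Pi\widehat M$ and then adds a positive semidefinite matrix of trace at most $4\ell$.

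Let $\mu_j$ be the mean of the $j$ largest eigenvalues just after a removal. Between consecutive removals,
$$\mu_j^{\rm new}\le\mu_{j+1}^{\rm old}+\frac{4\ell}{j+1}.$$
Iterating back to the zero matrix shows that, at all times,
$$\|\Pi\widehat M\|^2\le4\ell(1+\log(n+1))\le\ell^2.$$

The auxiliary columns are orthogonal, so (4) gives $|(I-\Pi)\Delta y|\le3\ell/\Theta$. Hence $|\widehat M^\top\Delta y|\le3\ell^2+1$. Allowing for measurement errors,
$$|\Delta_i|\le2|\widehat M^\top\Delta y|+|\Delta y|\le8\ell^2. \tag{6}$$

*Step 3: the potential stays small.* Condition on the history before the $\xi_j$ of epoch $i$ are drawn, and suppose (6) holds. Without measurement errors, the increment of $\theta_i$ has the law of
$$r\Delta_i+|\Delta_i|\sqrt{r/q}\,\xi.$$
Here $qr$ is chi-squared with $q$ degrees of freedom, and $\xi$ is an independent standard Gaussian orthogonal to $X_i^+$ and $\Delta_i$. Measurement errors change the potential by at most $\rho\tau\sqrt N\le1$ in expectation.

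Suppose $\Delta_i\ne0$. Put $e=\Delta_i/|\Delta_i|$ and
$$\varphi(s)=\Psi_i(\theta_i+se,X_i+\mathbb Re).$$
The subspace $X_i^++\mathbb Re$ is a candidate in the minimization defining $X_{i+1}$, although the algorithm does not know $e$. If $r\le4$, then $\sigma_{i+1}^2+|\Delta_i|^2r/q\le\sigma_i^2$. By Jensen's inequality, the error-free potential for this candidate has expectation over $\xi$ at most $\varphi(s_0)$, where $s_0=r|\Delta_i|\le\sigma_i/\ell$.

Let $\zeta$ be standard normal. Then $\mathbb E\varphi(\sigma_i\zeta)=\Psi_i(\theta_i,X_i)$. Since $e\perp X_i^+$, the definition of $X_i^+$ gives $\mathbb E[\zeta\varphi(\sigma_i\zeta)]=0$.

Subtract a supporting line at $s_0$ from $\varphi$. The remainder satisfies $0\le\tilde\varphi(s)\le2\rho|s-s_0|$, and
$$\begin{aligned}
\Psi_i(\theta_i,X_i)&=\mathbb E[(1+s_0\zeta/\sigma_i)\varphi(\sigma_i\zeta)]\\
&=\varphi(s_0)+\mathbb E[(1+s_0\zeta/\sigma_i)\tilde\varphi(\sigma_i\zeta)]\\
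&\ge\varphi(s_0)-4\rho\sigma_i\,\mathbb E[\zeta^2\mathbf 1\{\zeta<-\ell\}]\ \ge\ \varphi(s_0)-1.
\end{aligned}$$
If $\Delta_i=0$, Jensen's inequality alone bounds the new error-free potential by the old one.

For the analysis, set the potential permanently to zero as soon as (6) fails or $r>4$. The resulting nonnegative process increases by at most $2$ per epoch in expectation. By (2), its final expectation is at most $\sigma_0k+2n\le35n$. It therefore ends at or above $T/8$ with probability at most $280/\ell$. The probability that some $r$ exceeds $4$ is at most $ne^{-q/2}$.

*Step 4: comparison.* Condition (2) implies $|\Pi_{X_0^\perp}u|\le3k$. Until (6) first fails, $\langle\theta_j-\sum_{i<j}\Delta_i,u\rangle$ is a martingale plus measurement errors. The martingale has total variance at most $2n(8\ell^2)^2(3k)^2/q$. The errors have total expected absolute value at most $n$. Each part is therefore at most $T/32$ in absolute value at the end, except with probability $C/\ell$.

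Outside the exceptional events above, if all rounds are deep, (5) gives
$$\Psi_n(\theta_n,X_n)\ge\langle-\theta_n,u\rangle\ge T/4-n-T/16\ge T/8.$$
Step 3 bounds the probability of this outcome. ∎

We next obtain the oracle from the objective. A gradient that is too large for the game yields a cheap descent step.

**Proposition 3.** Let $V,k,D,Q,X_0$ be as in Proposition 1, allowing $V$ to be shrunk by a factor at most $1$. Take $\rho=40R/\lambda$ and $\ell=O(\Lambda)$ as above. Let $F:\mathbb R^N\to\mathbb R$ be convex and $1$-smooth, and let $v\in V$ satisfy $F(v)\le\inf F+1$.

Given $z$ with $|z|\le e^{O(\Lambda)}$ and $F(z)\le F(v)+2$, one can find $z'$ with $F(z')\le F(v)+1$, except with probability $C/\ell$. The method uses $O(T^2)$ measurements of linear combinations of gradients.

*Proof.* Play DFCP with $U=40Q^{-1/2}V$ and $u=40Q^{-1/2}v$. When it announces $x_t$, put $x=Q^{1/2}x_t/40$ and repeat the following attempt until the round is answered.

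First bisect the segment from $z$ to $x$. Keep the half toward $x$ when the measured derivative along $x-z$ at the midpoint is nonpositive, and otherwise keep the other half. After $O(\Lambda)$ steps, replace $z$ by the endpoint of the remaining interval nearer to $z$.

If this endpoint moved, its derivative is at most $\tau$, so $F$ increased by at most $\tau$. The other endpoint is $x$ or has derivative at least $-\tau$. Since the interval is short, smoothness gives
$$\langle g,x-z\rangle\ge-1/4,\qquad g=\nabla F(z). \tag{7}$$

Next draw a fresh $N\times q$ Gaussian matrix $\Xi$. Let $a$ be the measurement of $\Xi^\top D^{1/2}g$, and put $s=|a|^2/q$. Except with probability $2e^{-q/C}$,
$$\|D^{1/2}\Xi\|\le3\sqrt q,\qquad|D^{1/2}g|\le2(\sqrt s+\tau).$$
There are two cases.

- If $s\ge1/k$, put $d=D^{1/2}\Xi a/q$ and replace $z$ by $z-d/18$. We have $|d|^2\le9s$ and $\langle g,d\rangle\ge s-\tau\sqrt s\ge s/2$. Hence $F$ decreases by at least $s/72$.
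- If $s<1/k$, answer the round with $h_t=Q^{1/2}g/5$.

Allow at most $2T$ attempts, and assume that the Gaussian estimates hold in all of them. The line searches increase $F$ by at most $1/4$ in total. Thus $F(z)-\inf F\le13/4$ throughout, and there are at most $234k$ descent steps. All $T$ rounds are answered.

Smoothness gives $|g|^2\le7$. In each answered round,
$$25|h_t|^2=|g|^2+k|D^{1/2}g|^2\le7+16.$$
If the final value exceeds $F(v)+1$, then every answer was given at a point with $F(z)\ge F(v)+3/4$. Convexity and (7) imply
$$\langle h_t,x_t-u\rangle=8\langle g,x-v\rangle\ge4.$$
All rounds are then deep, and Proposition 2 applies. ∎

**Theorem 1.** Under Assumptions 1 and 2, problem (1) has a protocol of accuracy $81\varepsilon$ that transmits at most
$$m\,\Lambda^C\big(1+\Gamma(\lambda)\big)$$
bits in total.

*Proof.* We first remove the constraint. In the smooth class, put
$$F_i=\mathbf J_i+\tfrac L2\operatorname{dist}(\cdot,\mathcal W)^2.$$
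In the Lipschitz class, put $L=G^2/\varepsilon$ and use the same formula, with $\mathbf J_i$ replaced by its Moreau envelope $\min_f\{\mathbf J_i(f)+\frac L2|f-\cdot|^2\}$. In both cases $L\lambda^2=\varepsilon$. The average $F$ is convex and $2L$-smooth, and
$$F(f^*)\le\inf F+\varepsilon,\qquad\mathbf J(\Pi_{\mathcal W}z)-\mathbf J(f^*)\le2(F(z)-\inf F)+\varepsilon. \tag{8}$$
In the Lipschitz class, (8) follows from $F(f^*)\le\mathbf J(f^*)$ and $\mathbf J(\Pi_{\mathcal W}z)\le F(z)+\varepsilon$. In the smooth class, it follows from smoothness and $|\nabla\mathbf J|^2\le2L(\mathbf J-\mathbf J(f^*))$.

In the original units, the net of Proposition 1 contains a point $v$ within $3\lambda$ of $f^*$. Thus $F(v)-\inf F\le2\varepsilon+2L(3\lambda)^2=20\varepsilon$. Similarly, $F(0)-\inf F\le4\varepsilon(R/\lambda)^2$.

Start at $0$. Let $\Delta$ decrease through the values $20\varepsilon2^j$, from the first that bounds the initial gap down to $20\varepsilon$. For each value, apply Proposition 3 on $E$ to
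$$x\mapsto F\big(x\sqrt{\Delta/(2L)}\big)/\Delta.$$
There are $O(\Lambda)$ phases. With $\ell$ a sufficiently large multiple of $\Lambda$, all succeed with probability at least $0.9$. The final gap in $F$ is at most $40\varepsilon$, so (8) gives accuracy $81\varepsilon$. The total number of measurements is at most $\Lambda^Ck^2$.

It remains to implement the measurements. All agents maintain the same public state, and each stores its own gradients. Every measured number is then an average of $m$ locally known numbers. Announced points have norm $e^{O(\Lambda)}$, and descent steps have bounded length in the units of their phase. With high probability, all local numbers are therefore bounded by $e^{O(\Lambda)}$. We truncate them at this bound.

Words of $O(\Lambda)$ bits determine each average within $\tau^2$. With the shared offset $\upsilon$, this reproduces the centralized measurement except with probability $2\tau$. A union bound keeps the overall success probability above $2/3$.

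By Assumption 1, each window of length $B$ contains an edge leaving any given nonempty proper set of agents. Hence $m-1$ windows contain a broadcast tree whose edges occur in the correct time order. The same argument backward in time gives an aggregation tree. Each average thus costs $2(m-1)$ words. ∎

If the schedule is unknown, the agents can instead flood their $m$ words for $m-1$ windows. This increases the cost by a factor depending only on $m$ and $B$.

## V. Lower bounds for distributed functional convex optimization

Split the agents into two groups, each of size at least $m/3$. Suppose that a protocol of accuracy $\varepsilon$ exchanges $c$ bits between the groups. We again take $\lambda=1$ and $K=\Pi_E\mathcal W$.

Give one group the zero functional. Give the other $G|f-f_0|$ or $\frac L2|f-f_0|^2$, according to the class. The first group must locate $f_0$ within distance $3$. Choosing $f_0$ from a maximal subset of $\mathcal W$ with pairwise distances greater than $6$ gives
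$$H_{\mathcal W}(6)\le c+1. \tag{9}$$

To go beyond (9), we use the protocol to solve a linear system. The solution correlates with a sum of determinants, and short transcripts cannot. Write $\wedge^dA$ for the matrix of $d\times d$ minors of $A$.

**Lemma 4.** Let $n\ge800$, $q=n/400$ and $1\le d\le q$. If $A$ is Haar distributed on $U(n)$, then every event $\mathcal S$ determined by $A$ satisfies
$$\|\mathbb E[\mathbf 1_{\mathcal S}\wedge^dA]\|_{\rm HS}\le2^{-d}\,\mathbb P(\mathcal S)^{1-1/q}.$$

*Proof.* For an array $a=(a_{IJ})$ with $|I|=|J|=d$, put $p_a(Z)=\sum a_{IJ}\det Z_{IJ}$. By duality and Hölder's inequality, it suffices to prove $\|p_a(A)\|_q\le2^{-d}$ when $|a|=1$.

Let $Z,Z'$ be independent matrices of standard complex Gaussians. Put $K_d=\sup_{|a|=1}\|p_a(Z)\|_q$, so $K_0=1$. The derivative of $p_a$ in direction $Y$ is $p_{a[Y]}$, where
$$a[Y]_{I'J'}=\sum_{i\notin I',\,j\notin J'}\pm Y_{ij}\,a_{I'\cup i,\,J'\cup j}.$$
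Thus $\mathbb E|a[Z']|^2=d^2$. For diagonal $Y$, Cauchy–Schwarz gives
$$|a[Y]|^2\le\|Y\|_{\rm HS}^2\sum_{I,J}|I\cap J|\,|a_{IJ}|^2\le d\|Y\|_{\rm HS}^2.$$
Left and right unitary changes of variables preserve coefficient norms, by the Cauchy–Binet formula. The singular value decomposition therefore extends the bound $|a[Y]|^2\le d\|Y\|_{\rm HS}^2$ to every $Y$. Gaussian concentration gives $\|\,|a[Z']|\,\|_q\le d+\sqrt{dq}$.

We now use the rotation argument of Maurey and Pisier. Put
$$Z_t=Z\cos t+Z'\sin t,\qquad Z_t'=-Z\sin t+Z'\cos t.$$
The polynomial $p_a$ is homogeneous and affine in each entry, so $\mathbb E[p_a(Z_t)\mid Z]=\cos^dt\;p_a(Z)$. Differentiate in $t$. Since $Z_t,Z_t'$ are independent standard Gaussian matrices,
$$d\cos^{d-1}t\,\sin t\;K_d\le(d+\sqrt{dq})K_{d-1}.$$
Taking $\sin^2t=1/d$ gives $K_d\le2\sqrt{eq}\,K_{d-1}$. Hence $K_d\le(4eq)^{d/2}$.

In the polar decomposition $Z=AP$, the factor $A$ is Haar and independent of $P$. Conjugation invariance and Schur's lemma give $\mathbb E\wedge^dP=\mu I$. The arithmetic–geometric mean inequality and Jensen's inequality give
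$$\mu\ge\exp\big(\tfrac dn\mathbb E\log|\det Z|\big)\ge(n/e^2)^{d/2}.$$
Here we used that $|\det Z|^2$ is a product of Gamma variables of shapes $j=1,\dots,n$, whose expected logarithms are at least $\log j-1$.

Finally, $\mathbb E[p_a(Z)\mid A]=\mu p_a(A)$. Therefore $\|p_a(A)\|_q\le(4e^3q/n)^{d/2}\le2^{-d}$. ∎

**Proposition 4.** There is an absolute $C_0$ such that, if $v=v_i(K)$ and $\min\{i,v\}\ge\Lambda^{C_0}$, then
$$c\ge\Lambda^{-C}\,i\min\{i,v\}.$$

*Proof.* *Step 1: a nearly round part of the set.* Let $K_1$ be an $i$-dimensional projection of $K$ with volume radius $v$. Averaging over $z_0\in K_1$ shows that some symmetric body
$$K_2=(K_1-z_0)\cap(z_0-K_1)$$
has volume at least $2^{-i}\operatorname{vol}K_1$.

Fact 1(c) gives a positive definite $S$ with determinant $1$ and $\mathbb E\|S\gamma\|_{K_2}\le C\Lambda\sqrt i/v$. Since $K_2$ has radius at most $R$, we have $\|S\|\le e^{O(\Lambda)}$. At least $i/(C\Lambda)$ eigenvalues of $S$ are therefore at least $1/2$.

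Inside their span, choose a subspace $Y$ of dimension $4n$, where $n\ge i/(C\Lambda)$. Jensen's inequality gives $\mathbb E\|\Pi_Y\gamma\|_{K_2}\le C\Lambda\sqrt i/v$. Put $b=v/(C\Lambda^2)$. By Markov's inequality, a random rotation in $Y$ of any vector of norm at most $b$ lies in $K_2$ with probability at least $0.9$. In that event it belongs to $\Pi_Y(\mathcal W-z_0)$.

*Step 2: solving a linear system.* Set
$$\kappa=\Big\lfloor\min\Big\{\frac b{48},\frac n{800\log_2n}\Big\}\Big\rfloor,\qquad a=1-1/\kappa.$$
By choosing $C_0$, we may assume that $\kappa$ exceeds any fixed multiple of $\log n$.

Give the groups independent Haar matrices $A_1,A_2\in U(n)$. For $z=(x,y)\in\mathbb C^{2n}$, define the residuals
$$r_1(z)=x-aA_1y-e_1,\qquad r_2(z)=y-aA_2x.$$
The linear part of $r=(r_1,r_2)$ is the identity minus $a$ times a unitary. Its norm is at most $2$, and its inverse has norm at most $\kappa$. Let $z^*$ be the zero of $r$.

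Suppose both groups know $z$ and $\eta$ with $|r(z)|\le\eta$. Initially $z=0$ and $\eta=1$. They draw a shared uniformly random real isometry $O:Y\to\mathbb C^{2n}$ and put
$$\zeta(f)=z+\frac{\kappa\eta}bO\Pi_Y(f-z_0),\qquad\phi_j(f)=\frac b{2\kappa\eta}|r_j(\zeta(f))|.$$
Group $j$ runs the protocol with local functionals $G\phi_j$ or $\frac L2\phi_j^2$.

Since $|z-z^*|\le\kappa\eta$, Step 1 shows that, with probability at least $0.9$, both functionals vanish at a common point of $\mathcal W$. They then satisfy Assumption 2. With probability at least $1/2$ overall, the first group obtains $f$ with
$$|r(\zeta(f))|\le6\kappa\eta/b\le\eta/8.$$

In that event $|\zeta(f)-z|\le2\kappa\eta$. The first group uses $O(n\log n)$ bits to send $\zeta(f)$ within distance $\eta/16$. Each group reports whether its residual at the transmitted point is at most $\eta/4$. If both do, they adopt that point and halve $\eta$. The inequality $|r(z)|\le\eta$ is always preserved, and each call succeeds with conditional probability at least $1/2$.

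After $O(\log n)$ calls, $\eta\le n^{-20}$ except with probability $n^{-20}$. Let $\widehat z$ be the first coordinate of $z$, clipped to modulus at most $\kappa$. It is determined by the shared randomness and a transcript of length
$$c'\le C(c+n\log n)\log n.$$
Its root mean square distance from $z_1^*$ is at most $3n^{-9}$.

*Step 3: correlation.* Put $d=\kappa\lceil\log_2n\rceil\le n/400$, $W=A_1A_2$ and $\chi=\operatorname{tr}\wedge^dW$. Schur orthogonality and the expansion of power sums in hook characters [24] give $\mathbb E|\chi|^2=1$ and
$$\mathbb E[\operatorname{tr}(W^j)\overline\chi]=(-1)^{d-1}\mathbf 1\{j=d\}.$$
Now $z_1^*=\sum_{j\ge0}a^{2j}(W^j)_{11}$. By conjugation invariance,
$$|\mathbb E[z_1^*\overline\chi]|=a^{2d}/n\ge1/(16n^5).$$
Hence $|\mathbb E[\widehat z\,\overline\chi]|\ge n^{-6}$.

Fix all the randomness of the procedure. The inputs producing a transcript $\pi$ form a product set, of probability $p_\pi$, say. Since $\chi=\operatorname{tr}(\wedge^dA_1\wedge^dA_2)$, Lemma 4 gives, with $q=n/400$,
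$$|\mathbb E[\widehat z\,\overline\chi]|\le\kappa4^{-d}\sum_\pi p_\pi^{1-1/q}\le\kappa4^{-d}2^{c'/q}.$$
This bound survives averaging over the randomness. Therefore $c'\ge q(2d-7\log_2n)\ge qd$.

It follows that $c\ge n\kappa/C-n\log n\ge n\kappa/(2C)$. Substituting the values of $n$ and $\kappa$ completes the proof. ∎

**Theorem 2.** Consider either class in Assumption 2, any network, and any partition of the agents into two groups of size at least $m/3$. Every protocol of accuracy $\varepsilon$ exchanges at least
$$\Lambda^{-C}\,\Gamma(6\lambda)-1$$
bits between the groups. On a path, the total cost is at least $m/4$ times this quantity.

*Proof.* Fix $r\ge6$ and put $h=H_{\mathcal W}(r)$. We show that
$$h\min\{h,r\}\le\Lambda^C(c+1). \tag{10}$$
For $r\le100$ this follows from (9), so assume $r>100$ and $h>0$.

By (9), $K$ has a $12$-net $V\subset K$ with $\log|V|\le c+1$. Apply Lemma 1 to $\operatorname{conv}V$ with $n=\lfloor h/(C\Lambda)\rfloor$, and let $X$ be the resulting subspace.

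Cover $\Pi_XV$ at radius $r/4$ by a volume bound, and cover $\Pi_{X^\perp}V$ at the same radius by Sudakov's inequality. Together these give a cover of $\mathcal W$ at radius $r/2+13\le r$. Hence
$$h\le h/2+Cw(\Pi_{X^\perp}V)^2/r^2.$$
Use Lemma 2 for the terms with $i>c+1$ in Lemma 1. We obtain
$$r\sqrt h\le C\Lambda^3\Big(\sqrt{c+1}+\max_{n<i\le\min\{c+1,N\}}\sqrt i\,v_i(K)\Big).$$

If the first term dominates, or the range of $i$ is empty, then (10) follows. Otherwise, some $i$ satisfies
$$h/(C\Lambda)\le i\le c+1,\qquad i\,v_i(K)^2\ge\Lambda^{-C}r^2h.$$
There are three cases.

- If $v_i(K)<\Lambda^{C_0}$, then $r^2h\le\Lambda^C(c+1)$.
- If $i<\Lambda^{C_0}$, then $h^2\le\Lambda^C$.
- Otherwise, Proposition 4 gives $\Lambda^Cc\ge\min\{i^2,iv_i(K)\}\ge\Lambda^{-C}\min\{h^2,hr\}$.

Each case proves (10). Finally, at least $m/4$ edges of a path separate two groups of the required sizes, and the bound applies to each such edge. ∎

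## VI. Typical scenarios

**Corollary 1.** Suppose $H_{\mathcal W}(r)\asymp r^{-1/\alpha}$ as $r\to0$, and $N$ is bounded by a polynomial in $1/\lambda$. Up to powers of $\log(m/\lambda)$, the optimal total number of bits on the worst network satisfying Assumption 1 is
$$m\lambda^{-1/\alpha}\quad(\alpha\le1),\qquad\qquad m\lambda^{-2/(1+\alpha)}\quad(\alpha>1).$$

*Proof.* We maximize $\min\{r^{-2/\alpha},r^{1-1/\alpha}/\lambda\}$ over $r\ge\lambda$. For $\alpha\le1$, the maximum is at $r=\lambda$. For $\alpha>1$, it is at the crossing point $r=\lambda^{\alpha/(1+\alpha)}$. Apply Theorem 1 with $\varepsilon/81$ and Theorem 2 with $\varepsilon$. ∎

For $\alpha>1$, the expensive scale is thus much coarser than the target accuracy.

### A. Distributed functional optimization over measure spaces

Let $\mathcal W$ be the probability measures on the $d$-dimensional torus, translated by the uniform measure. Equip it with the Sobolev norm $H^{-s}$, $s>d/2$, which is a maximum mean discrepancy.

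This set lies in a ball of $B^0_{1,\infty}$ and contains the mean-zero part of a ball of $B^0_{\infty,1}$. The entropy estimates for Besov embeddings [25] give $\alpha=s/d$, and Fourier truncation gives polynomial $N$. The cost per agent is $\lambda^{-d/s}$ for $s\le d$ and $\lambda^{-2d/(s+d)}$ for $s>d$.

### B. Distributed functional optimization over kernel, Sobolev and Besov balls

Let $\mathcal W$ be the unit ball of an RKHS, viewed in $L^2(\nu)$. If the Mercer eigenvalues are of order $n^{-2\alpha}$, Corollary 1 applies with this $\alpha$. The upper bound covers, for example, local risks with a convex Lipschitz loss and different input distributions, provided their densities are bounded in $L^2(\nu)$. The lower bound concerns the full classes of Assumption 2.

For a Sobolev or Besov ball on $[0,1]^d$, viewed in $L^2$, with smoothness $s>d\max\{1/p-1/2,0\}$, we have $\alpha=s/d$ for every integrability index $p\ge1$ [25]. The transition again occurs at $s=d$.

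For instance, take $s=2$ and $d=1$. Describing a solution takes about $\lambda^{-1/2}$ bits. Linear truncation followed by a standard cutting-plane method has a cost bound of order at least $\lambda^{-1}$. The optimal cost is $\lambda^{-2/3}$, up to logarithms.

## VII. Conclusion

The bit complexity of smooth and of Lipschitz convex DFO is determined by the metric entropy of the decision set, through the single quantity $\Gamma(\lambda)$. Rough classes can be optimized at essentially the cost of describing the answer. Smoother classes require polynomially more than that description.

The characterization leaves unoptimized powers of $\Lambda$, and it does not charge for local computation. The decision set is arbitrary, but regularity of the functionals is measured in a Hilbert norm. The factor $m$ is optimal for the worst network, and we have not determined its best form on each individual network.
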